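# Graph Quasirandomness Against All Tests for Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bangachev and Bresler seek a few signed subgraph counts that match all constant-degree polynomials at distinguishing a stochastic block model from $\mathbb G(n,1/2)$. We ask what must be added to signed counts so that they match *every* test, and how many vertices simple statistics can waste. We prove three results, for edge biases of arbitrary sign and size.

1. It suffices to guess the communities of some root vertices and to count rooted paths with at most three further vertices. If any test succeeds on $n$ vertices, this scan succeeds on $n^{1+\varepsilon}$, for every model with $\exp(n^{o(1)})$ communities.
2. When all communities have expected size $\omega(\log n)$, a five-term formula gives the information-theoretic threshold up to one logarithm.
3. With at most $n^2$ communities, the maximum degree or maximum codegree succeeds on $n^{2+\varepsilon}$ vertices. So the statistical–computational gap is at most quadratic, which planted clique conjecturally attains.

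The lower bounds come from pinning a few vertices inside a truncated second moment.

**Keywords:** stochastic block models, quasirandom graphs, statistical–computational gaps.

## 1 Introduction

### 1.1 Background

**Quasirandomness.** Chung, Graham and Wilson [CGW89] showed that several ways of resembling $\mathbb G(n,1/2)$ are equivalent. They include having typical subgraph counts, having no unusually dense or sparse vertex set, and having typical codegrees.

**Quasirandomness for Testing.** Bangachev and Bresler [BB25] proposed a version of this theory at the much finer scale of hypothesis testing. They conjecture that signed stars, triangles and 4-cycles distinguish a block model from $\mathbb G(n,1/2)$ whenever a constant-degree polynomial does, and they prove this for four families of models. Yu, Zadik and Zhang [YZZ24] had shown that stars suffice for planted subgraphs.

**Beyond Polynomials.** The motivating question of [BB25] also mentions information-theoretic indistinguishability, but its conjecture and theorems concern polynomials. Counts alone cannot be optimal among all tests, since exhaustive search finds planted cliques far below the reach of any fixed count. This suggests two questions.

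> *Does a finite list of shapes match every test, once the tester may guess the communities of some vertices?*
>
> *How many more vertices than the likelihood ratio test do degrees and codegrees need?*

We answer both. We do not address the constant-degree conjecture.

### 1.2 Block Models, Codegrees, and Rooted Counts

**Stochastic Block Models.** Let $p$ be a positive probability vector on $[k]$ and let $Q\in[-1,1]^{k\times k}$ be symmetric. In $\mathbb{SBM}(n;p,Q)$ the labels $x_1,\dots,x_n$ are i.i.d. from $p$. Given the labels, the signs $A_{ij}=2G_{ij}-1$ are independent with means $Q_{x_ix_j}$.

Let $\mathsf{TV}_n$ be the total variation distance to $\mathbb G(n,1/2)$, and put
$$n^*=\min\{n:\mathsf{TV}_n\ge 1/2\}.$$
The parameters may depend on $n$. A test *succeeds* if both of its error probabilities tend to zero.

**Degrees, Codegrees, and Densities.** With $y\sim p$, put
$$d(x)=\mathbb E_y Q_{xy},\qquad \bar d=\mathbb E_y d(y),\qquad \sigma_{xx'}=\mathbb E_y Q_{xy}Q_{x'y}.$$
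The Fourier coefficients of the edge and the wedge are $\bar d$ and $\|d\|_2^2=\mathbb E_y d(y)^2$. For a symmetric matrix $M$, put
$$\rho(M)=\max_{\emptyset\ne S\subseteq[k]}\frac1{p(S)}\sum_{x,y\in S}p_xp_yM_{xy}^2 .$$

**Rooted Paths.** Fix a set $I$ of *roots*. For $S\subseteq I$ and $j\notin I$, write $\chi_S(j)=\prod_{i\in S}A_{ij}$. Consider the signed counts
$$A_{ii'}\ \ (i,i'\in I),\qquad \sum_j\chi_S(j),\qquad \sum_{j,l}\chi_S(j)A_{jl}\chi_{S'}(l),\qquad \sum_{j,u,l}\chi_S(j)A_{ju}A_{ul}\chi_{S'}(l).$$
Deleting the roots leaves a path on at most three vertices.

The *rooted path scan* tries all sets of roots and all labels for them. For each guess it forms explicit linear combinations of these counts and compares them with a threshold that grows with $|I|$. It may also ignore the root edges of up to $|I|$ other vertices. The full definition is in Lemma 2.3 and Section 3.4.

### 1.3 Our Results

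**Theorem 1.1 (Rooted Paths Match All Tests).** *Fix $\varepsilon>0$. If $n\ge n^*$ and $\log k=n^{o(1)}$, then the rooted path scan succeeds on $n^{1+\varepsilon}$ vertices.*

Nothing else is assumed about $p$ or $Q$. The proof also gives an explicit criterion that locates $n^*$ to the same precision (Remark 3.3). When every community is present in the graph, there is a closed formula.

**Theorem 1.2 (The Threshold for Populated Models).** *Suppose $n\min_x p_x=\omega(\log n)$, and let*
$$\theta=|\bar d|+\|d\|_2^{4/3}+\|d\|_\infty^2+\rho(Q)+\rho(\sigma)^{1/2}.$$

1. *If $n\theta=o(1)$, then $\mathsf{TV}_n\to0$.*
2. *If $n\theta=\omega(\log n)$, then one of five tests succeeds. In the order of the terms, they are an edge count, a wedge count, the maximum degree, a dense subgraph scan and a codegree scan.*

**Theorem 1.3 (The Gap Is at Most Quadratic).** *Fix $\varepsilon>0$. Let $n\ge n^*$ and $N\ge n^{\varepsilon}(n^2+n\sqrt k)$. The following test succeeds on $N$ vertices: reject if some signed degree $\sum_jA_{ij}$, or some signed codegree $\sum_jA_{ij}A_{i'j}$ with $i\ne i'$, exceeds $\sqrt{8N\log N}$ in absolute value.*

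**Two Sources of Gaps.** The first three tests in Theorem 1.2 take time $O(n^2)$. The fourth generalizes the scan for a planted dense subgraph, and the fifth generalizes the scan for sparse PCA. In populated models, only these two can beat the fast tests by more than a logarithm. Cycles are absent because the Fourier coefficient of a $t$-cycle is at most $\rho(Q)^{t/2}$ in absolute value.

**Planted Clique Is Extremal.** The test in Theorem 1.3 needs one matrix product and no knowledge of the model. A clique on a $\gamma$ fraction of the vertices has $n^*=O(\gamma^{-1}\log\gamma^{-1})$. The planted clique conjecture says that efficient tests need $\gamma^{-2+o(1)}$ vertices. Under that conjecture the exponent $2$ is optimal, even for $k=2$.

**A Library of Examples.** Appendix A shows that each term of $\theta$ is needed. It also shows that the formula fails without the assumption on community sizes.

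### 1.4 Prior Techniques and Barriers

**Planted Models.** Truncated second moments give the thresholds for a dense subgraph [AV14] and a submatrix [BI13]. The threshold for sparse PCA is in [BR13].

The closest general result that we know is due to Elimelech and Huleihel [EH25]. For an arbitrary planted subgraph with constant edge probabilities, they show that the number of edges, the maximum degree and the maximum subgraph density determine the threshold. Their signal is nonnegative, and this matters. For two equal communities and $Q=\eta\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ we have $\theta\asymp\eta^2$, while passing to $|Q|$ gives $\theta\asymp\eta$.

**Challenge 1.** *Rare labelings force us to truncate the second moment. Truncation destroys the independence behind the cancellations in $Q$.*

**Block Models and Latent Geometry.** Sharper results are known for a fixed number of balanced communities [BMNN16, BM17], and in a minimax sense over classes of models [JKL21]. Signed triangles and 4-cycles are optimal among all tests for several kernels on high-dimensional spheres [BDER16, HL26]. Those models are outside our scope.

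The general chain-rule bound of Liu and Rácz [LR23] applies to any block model. In the example above it requires $n^3\eta^4\to0$, although $n^2\eta^4\to0$ is enough.

**Challenge 2.** *One bound must be tight for every model, including models in which a few vertices carry all the signal.*

### 1.5 Our Key Ideas

**Main Idea 1: Pin Until the Rest Is Spread.** The truncated second moment is a partition function. We fix the labels of some vertices so as to maximize it, paying a constant factor for each. At the maximizer, the marginals of the remaining Gibbs measure are comparable to the prior. The pinned vertices become the roots of the test.

This maximization is the standard way to extract a spread measure [GLMWZ16, ALWZ21]. Our use of it is related to the level-$d$ inequality for global functions [KLM23].

**Main Idea 2: Self-Normalize.** Spreadness makes the sum of squared interactions small with probability at least $1/2$. On that event, a symmetrization in the style of [Pan03] controls the interaction under a *product* measure, where cancellations are available again. Only the constant and linear parts of the interaction remain. These are the rooted paths.

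## 2 Preliminaries

### 2.1 Notation and Standard Inequalities

Vectors have the Euclidean norm and matrices the Frobenius norm. The exception is $\|Q\|_2^2=\sum_{x,y}p_xp_yQ_{xy}^2=\mathbb E_y\sigma_{yy}$, which is at most $\rho(Q)$. We write $\pi g=\int g\,d\pi$, and "whp" means with probability $1-o(1)$.

We use Hoeffding's inequality, Chernoff's bounds and the following three facts.

- A sum of independent $[0,1]$-valued variables with total mean at most $\lambda\le\kappa$ exceeds $\kappa$ with probability at most $(e\lambda/\kappa)^\kappa$.
- A polynomial $\phi$ of degree $s$ in uniform signs satisfies $\|\phi\|_q\le(q-1)^{s/2}\|\phi\|_2$ for $q\ge2$ (Bonami's inequality, [O'D14, Theorem 9.21]).
- Let $T$ be multilinear in the $A_e$ with no constant term. Order the edges, write $T=\sum_eA_eb_e$ with $b_e$ depending on earlier edges only, and put $\mathcal V(T)=\sum_e b_e^2$. Under the null, $\mathbb E e^{\lambda T-\lambda^2\mathcal V(T)/2}\le1$, since $\cosh t\le e^{t^2/2}$. Hence
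$$\mathbb P_0\big(T\ge t,\ \mathcal V(T)\le v\big)\le e^{-t^2/(2v)}.\tag{1}$$

### 2.2 Testing via Truncated Second Moments

Let $\Omega=[k]^2$ and $\mu=p\otimes p$. For a pair of labelings $x,x'$, write $z_i=(x_i,x_i')$ and
$$U(z_i,z_j)=Q_{x_ix_j}Q_{x_i'x_j'},\qquad w(z)=\prod_{i<j}\big(1+U(z_i,z_j)\big).$$
For $\mathcal G\subseteq[k]^n$, let $\mathcal H=\{z:x,x'\in\mathcal G\}$ and $Z=\mathbb E_{\mu^n}[\mathbf 1_{\mathcal H}\,w]$.

**Lemma 2.1.** *If $n=o(n^*)$, then $\mathsf{TV}_n\to0$. If $\mathbb P(x\in\mathcal G)\ge1/2$, then $n=O(n^*\log(8Z)+n^*)$.*

*Proof.* Let $L$ be the likelihood ratio and $\alpha_n=\mathbb E_0\sqrt L$. Then $1-\alpha_n\le\mathsf{TV}_n\le(1-\alpha_n^2)^{1/2}$. Disjoint induced subgraphs are independent under both laws, so $\alpha_{n'}\le\alpha_n^{\lfloor n'/n\rfloor}$. Taking $n'=n^*-1$, for which $\alpha_{n'}\ge1/2$, proves the first claim. The same inequality gives $\alpha_n\le(\sqrt3/2)^{\lfloor n/n^*\rfloor}$.

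Let $L'=\mathbb E_x\big[\mathbf 1_{\mathcal G}(x)\prod_{i<j}(1+Q_{x_ix_j}A_{ij})\big]\le L$. Then $\mathbb E_0L'\ge1/2$ and $\mathbb E_0L'^2=Z$. By Hölder's inequality, $1/2\le\alpha_n^{2/3}Z^{1/3}$. Thus $\alpha_n\ge(8Z)^{-1/2}$, and the second claim follows. ∎

### 2.3 Simple Facts about Densities

**Lemma 2.2.** *Let $M$ be symmetric.*

(a) *Some linear order on $[k]$ satisfies $\sum_{y\succeq x}p_yM_{xy}^2\le\rho(M)$ for all $x$.*

(b) *Some nonempty set $S$ satisfies $\sum_{y\in S}p_yM_{xy}^2\ge\rho(M)/2$ for all $x\in S$.*

*Proof.* Put $D_S(x)=\sum_{y\in S}p_yM_{xy}^2$. Its $p$-average over $S$ is at most $\rho(M)$. For (a), repeatedly delete a label that minimizes $D_S$.

For (b), let $S$ attain $\rho(M)$. Deleting $x$ lowers $\sum_{y,y'\in S}p_yp_{y'}M_{yy'}^2$ by at most $2p_xD_S(x)$. By maximality, it lowers this sum by at least $p_x\rho(M)$. ∎

**Lemma 2.3 (Dense Subgraph Scan).** *For $I\subseteq[n]$ and $a\in[k]^I$, put*
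$$T_0=\sum_{i<j\in I}Q_{a_ia_j}A_{ij},\qquad\Lambda_0=\sum_{i<j\in I}Q_{a_ia_j}^2 .$$
*Reject if $T_0>(4|I|\Lambda_0\log(kn))^{1/2}$ for some $(I,a)$. This test has vanishing type I error. It succeeds if $n\rho(Q)\ge200\log(kn)$.*

*Proof.* There are at most $(kn)^r$ guesses with $|I|=r$. By Hoeffding's inequality, each rejects under the null with probability at most $(kn)^{-2r}$.

Under the alternative, take $S$ from Lemma 2.2(b). Let $I$ be the set of vertices with labels in $S$, and let $a=x_I$. Since $p(S)\ge\rho(Q)/2$, whp $I\neq\emptyset$. By Chernoff's bound, whp every $i\in I$ has $\sum_{j\in I\setminus i}Q_{x_ix_j}^2\ge(n-1)\rho(Q)/4$. Thus $\Lambda_0>16|I|\log(kn)$. Given the labels, $T_0$ has mean $\Lambda_0$ and variance at most $\Lambda_0$. So whp $T_0\ge\Lambda_0/2$, and the test rejects. ∎

### 2.4 A Meta Theorem on Pinning

For a probability measure $\pi$ on $\Omega$, put
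$$u_\pi(z)=\int U(z,\cdot)\,d\pi,\qquad U^\pi(z,z')=U(z,z')-u_\pi(z)-u_\pi(z')+\pi u_\pi .$$
For any $m$ points, the definition gives
$$\sum_{j<l}U(z_j,z_l)=\sum_{j<l}U^\pi(z_j,z_l)+(m-1)\sum_ju_\pi(z_j)-\binom m2\pi u_\pi.\tag{2}$$

**Lemma 2.4 (Self-Normalization).** *Let $z_1,\dots,z_m$ be i.i.d. from $\pi$, and let $g:\Omega\to\mathbb R$. Put $q(z)=\int U(z,\cdot)^2d\pi$ and*
$$\begin{aligned}Y&=\sum_j(g(z_j)-\pi g),&\mathcal V_1&=\sum_j\big(g(z_j)^2+\pi g^2\big),\\ X&=\sum_{j<l}U^\pi(z_j,z_l),&\mathcal V_2&=\sum_{j<l}\big(U(z_j,z_l)^2+q(z_j)+q(z_l)+\pi q\big).\end{aligned}$$
*Then $\mathbb Ee^{2Y-4\mathcal V_1}\le1$ and $\mathbb Ee^{|X|/(11\sqrt{\mathcal V_2})}\le2$, with $0/0=0$.*

*Proof.* Let $\tilde z$ be an independent copy of $z$. The variable $\xi=2g(z_j)-2g(\tilde z_j)$ is symmetric, so $\mathbb Ee^{\xi-\xi^2/2}\le1$. Use $\xi^2/2\le4g(z_j)^2+4g(\tilde z_j)^2$, apply Jensen's inequality in $\tilde z_j$, and multiply over $j$. This proves the first bound.

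For the second, let
$$a_{jl}=U(z_j,z_l)-U(\tilde z_j,z_l)-U(z_j,\tilde z_l)+U(\tilde z_j,\tilde z_l),$$
and put $\Sigma=\sum_{j<l}a_{jl}^2$ and $W=\Sigma^{-1/2}\sum_{j<l}a_{jl}$. Swapping $z_j$ with $\tilde z_j$ negates each $a_{jl}$ that involves $j$. So $W$ is distributed as a mixture of quadratic polynomials in uniform signs, each of norm at most one. Bonami's inequality gives $\|W\|_t\le t$ for $t\ge2$.

Now $\mathbb E[\sum_{j<l} a_{jl}\mid z]=X$ and $\mathbb E[\Sigma\mid z]\le4\mathcal V_2$. By Cauchy–Schwarz, $|X|\le2\sqrt{\mathcal V_2}\,\zeta$, where $\zeta=\mathbb E[W^2\mid z]^{1/2}$. For every integer $t\ge1$ we have $\mathbb E\zeta^t\le t^t\le e^tt!$. Hence $\mathbb Ee^{\zeta/(2e)}\le2$. Finally, $4e<11$. ∎

**Theorem 2.5 (Pinning).** *Let $K\ge e$, and suppose $100Kn\|Q\|_2^2\le1$. Suppose that the following holds for every $I\subseteq[n]$, of size $r$, and every $z_I$ that extends to a point of $\mathcal H$. There are a probability measure $\pi\le K\mu$ and a function $g$ with*
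$$100Kn\,\mu g^2\le r+1,\tag{3}$$
*such that each extension $z\in\mathcal H$ satisfies*
$$w(z)\prod_{j\notin I}\mu(z_j)\le K^{(r+1)/2}\,e^{X+Y}\prod_{j\notin I}\pi(z_j).\tag{4}$$
*Here $X$ and $Y$ are formed from $(z_j)_{j\notin I}$ as in Lemma 2.4. Then $Z\le3K$.*

*Proof.* Assume $Z>0$. Put $Z(z_I)=\mathbb E[\mathbf 1_{\mathcal H}w\mid z_I]$, and choose $(I,z_I)$ to maximize $K^{-|I|}Z(z_I)$. Comparing with $I=\emptyset$ gives $Z\le K^{-r}Z(z_I)$.

Let $\nu$ be the law of the unpinned coordinates that is proportional to $\mathbf 1_{\mathcal H}\,w\prod_{j\notin I}\mu(z_j)$. For $J$ disjoint from $I$, maximality gives
$$\nu(z_J)=\frac{Z(z_{I\cup J})}{Z(z_I)}\,\mu^J(z_J)\le K^{|J|}\mu^J(z_J).$$
Use this for $|J|\le2$, together with $\pi\le K\mu$ and $\int U^2d\mu^2=\|Q\|_2^4$. We obtain
$$\mathbb E_\nu\mathcal V_1\le2Kn\,\mu g^2\le\frac{r+1}{50},\qquad\mathbb E_\nu\mathcal V_2\le2K^2n^2\|Q\|_2^4\le2\cdot10^{-4}.$$
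By Markov's inequality, the event $\mathcal E=\{\mathcal V_1\le0.08(r+1),\ \mathcal V_2\le8\cdot10^{-4}\}$ has $\nu(\mathcal E)\ge1/2$. On $\mathcal E$ we have $22\sqrt{\mathcal V_2}\le1$. Now (4), Cauchy–Schwarz and Lemma 2.4 give
$$Z(z_I)\le2K^{(r+1)/2}\,\mathbb E_{\pi^{n-r}}\big[e^{X+Y}\mathbf 1_{\mathcal E}\big]\le2K^{(r+1)/2}\cdot\sqrt2\cdot e^{0.16(r+1)}\le3K^{r+1}.\qquad∎$$

The proof uses no structure of $\mathcal H$. This is how we overcome Challenge 1.

## 3 Proofs of Main Results

### 3.1 A Criterion in Terms of Degrees and Codegrees

**Proposition 3.1.** *For each $\kappa\ge1$ there is $\delta\in(0,1)$ with the following property. Suppose that $n|\bar d|$, $n^{3/2}\|d\|_2^2$ and $n\|Q\|_2^2$ are at most $\delta$. Suppose that, with probability at least $1/2$, all $I\subseteq[n]$ satisfy*
$$\sum_{i<j\in I}Q_{x_ix_j}^2\le\kappa|I|,\qquad n\sum_{i,j\in I}\sigma_{x_ix_j}^2\le\delta|I|,\qquad n\sum_{i\in I}d(x_i)^2\le|I|.\tag{5}$$
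*Then $n=O_\kappa(n^*)$.*

*Proof.* Let $\mathcal G$ be the event (5). Take $K=e^{2\kappa+2}$ and $\delta=1/(200K)$. Given $z_I$, put $m=n-r$ and
$$\pi=\mu,\qquad F=\sum_{i\in I}U(z_i,\cdot),\qquad g=F+(m-1)u_\mu .$$
Here $u_\mu(y,y')=d(y)d(y')$. By $1+t\le e^t$ and (2),
$$\log w(z)\le X+Y+\sum_{i<j\in I}U(z_i,z_j)+m\sum_{i\in I}d(x_i)d(x_i')+\binom m2\bar d^{\,2}.$$
Apply $|st|\le(s^2+t^2)/2$ and (5) to both labelings. The last three terms add up to at most $\kappa r+r+1$, so (4) holds.

In the same way, $n\,\mu F^2=n\sum_{i,j\in I}\sigma_{x_ix_j}\sigma_{x_i'x_j'}\le\delta r$. Also $n^3\mu u_\mu^2=n^3\|d\|_2^4\le\delta^2$. Hence $n\,\mu g^2\le2\delta(r+1)$, which is (3). Theorem 2.5 and Lemma 2.1 finish the proof. ∎

### 3.2 Populated SBMs: Proof of Theorem 1.2

**Step 1: The Lower Bound.** Choose $n'$ with $n'/n\to\infty$ and $n'\theta\to0$. Then $n'\min_x p_x=\omega(\log n')$. So whp each label $x$ occurs at most $2n'p_x$ times among $n'$ vertices. On this event, Lemma 2.2(a) gives, for all $I$ and for $M\in\{Q,\sigma\}$,
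$$\sum_{i,j\in I}M_{x_ix_j}^2\le2\sum_{i\in I}\ \sum_{j:\,x_j\succeq x_i}M_{x_ix_j}^2\le4n'\rho(M)|I|.$$
Thus Proposition 3.1 applies at $n'$ with $\kappa=1$. It follows that $n=o(n^*)$, so $\mathsf{TV}_n\to0$.

**Step 2: The Five Tests.** Put $L=\log n$, and note that $k\le n$. By Lemma 2.3 we may assume $n\rho(Q)=O(L)$, and hence $n\|Q\|_2^2=O(L)$. Passing to subsequences, we may assume that one of the other four terms of $\theta$ is $\omega(L/n)$.

Fix disjoint vertex sets $V_0,V_1,V_2$ of size $m=\lfloor n/3\rfloor$. Whp each label $x$ occurs between $mp_x/2$ and $2mp_x$ times in each of them.

*Case 1) $n|\bar d|=\omega(L)$.* The signed edge count has mean $\omega(nL)$ in absolute value. Its variance is at most $n^2+n^3\|d\|_2^2=O(n^2L)$, because $\|d\|_2\le\|Q\|_2$. We reject if its absolute value exceeds $nL$.

*Case 2) $n\|d\|_2^{4/3}=\omega(L)$.* For $u\in V_0$, let $\xi_u=m^{-1/2}\sum_{j\in V_1}A_{uj}$. Define $\xi'$ in the same way from $V_2$. Given the labels on $V_0$, the vectors $\xi,\xi'$ are i.i.d. with mean $\sqrt m\,(d(x_u))_u$. Their covariance $\Sigma$ has trace at most $m$, and
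$$\Sigma\preceq\mathrm{Id}+(\sigma_{x_ux_{u'}})_{u,u'}\preceq\Big(1+\sum_u\sigma_{x_ux_u}\Big)\mathrm{Id}=O(L)\,\mathrm{Id}.$$
So the wedge count $\langle\xi,\xi'\rangle$ has mean $t\ge m^2\|d\|_2^2/2=\omega(\sqrt m L^{3/2})$ and variance $O(L(m+t))$. Under the null it has mean zero and variance $m$. We reject above $\sqrt{mL}$.

*Case 3) $n\|d\|_\infty^2=\omega(L)$.* Whp some vertex has a label that maximizes $|d|$. By Hoeffding's inequality, whp every signed degree is within $\sqrt{8nL}$ of $(n-1)d(x_i)$. The same holds under the null with $d=0$. We reject if some signed degree exceeds $\sqrt{8nL}$ in absolute value.

*Case 4) $n^2\rho(\sigma)=\omega(L^2)$.* The codegree scan guesses nonempty sets $I_1\subseteq V_1$ and $I_2\subseteq V_2$, of total size $r$, together with their labels $a$. Put
$$B=(\sigma_{a_ia_j})_{i\in I_1,\,j\in I_2},\qquad\alpha_u=(A_{iu})_{i\in I_1},\qquad\alpha_u'=(A_{ju})_{j\in I_2},$$
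$$T=\sum_{u\in V_0}\alpha_u^\top B\alpha_u',\qquad\mathcal V=\sum_{u\in V_0}\|B\alpha'_u\|^2.$$
The scan rejects if $T>\sqrt{8rL\mathcal V}$ for some guess. Under the null, condition on the $\alpha_u'$. Each of the at most $n^{2r}$ guesses then rejects with probability at most $n^{-4r}$.

Under the alternative, condition on the labels on $V_1\cup V_2$. Take $S$ from Lemma 2.2(b) for $\sigma$. Guess the vertices with labels in $S$, with their true labels. Then $\|B\|^2\ge rm\rho(\sigma)/8$, so $m\|B\|^2=\omega(rL^2)$.

Let $D(y)=\sum_{i\in I_1\cup I_2}Q_{a_iy}^2$. Then $D(y)\le r$ and $\mathbb E_yD(y)\le4m\|Q\|_2^2=O(L)$. Given $x_u=y$, the vectors $\alpha_u,\alpha_u'$ are independent, with second moment matrices at most $(1+D(y))\mathrm{Id}$. Therefore
$$\mathbb ET=m\|B\|^2,\qquad\operatorname{Var}T\le m\|B\|^2\,\mathbb E(1+D)^2=O(rL\,m\|B\|^2),\qquad\mathbb E\mathcal V=O(L\,m\|B\|^2).$$
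By Chebyshev's and Markov's inequalities, whp $T\ge m\|B\|^2/2>\sqrt{8rL\mathcal V}$. ∎

### 3.3 The Quadratic Gap: Proof of Theorem 1.3

By Hoeffding's inequality, whp all signed degrees are within $\sqrt{8N\log N}$ of $(N-1)d(x_i)$. Likewise, whp all signed codegrees are within that distance of $(N-2)\sigma_{x_ix_{i'}}$. So the type I error vanishes. For power, it suffices to find whp a vertex with $d(x_i)^2=\omega(\log N/N)$, or a pair with $\sigma_{x_ix_{i'}}^2=\omega(\log N/N)$.

Replacing $n$ by $\lceil n\log n\rceil$ and halving $\varepsilon$, we may assume $n/n^*\to\infty$. Put $\eta=\varepsilon/4$ and $S=\{x:\sigma_{xx}>n^{-1-\eta}\}$.

*Case 1) $p(S)\ge n^{-1-\eta}$.* Then $Np(S)/\sqrt k\to\infty$. By the birthday bound, whp two of the $N$ vertices share a label in $S$. They form the required pair.

*Case 2) $p(S)<n^{-1-\eta}$.* Then $\|Q\|_2^2\le2n^{-1-\eta}$. Among $n$ vertices, whp no label lies in $S$. Given $x_i\notin S$, the sum $\sum_{j\neq i}Q_{x_ix_j}^2$ has mean at most $n^{-\eta}$. So whp all these sums are at most $\kappa=\lceil4/\eta\rceil$. Outside $S$ we have $|\sigma_{xy}|\le n^{-1-\eta}$ and $d(x)^2\le n^{-1-\eta}$. Hence (5) holds whp.

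Since $n/n^*\to\infty$, Proposition 3.1 forces $n|\bar d|>\delta$ or $n^{3/2}\|d\|_2^2>\delta$. In either case $\|d\|_2^2\ge\delta^2/n^2$. As $|d|\le1$, the labels with $d^2\ge\delta^2/(2n^2)$ have mass at least $\delta^2/(2n^2)$. Whp one of the $N$ vertices has such a label. ∎

### 3.4 General SBMs: Proof of Theorem 1.1

In general, the influence of the roots on the other vertices is too strong to be included in $g$. We absorb it into $\pi$ instead. Throughout, $\kappa\ge1$ is a constant and $D=2\kappa$.

#### Step 1: Rooted Fourier Coefficients

Let $a\in[k]^I$ and $r=|I|$. Call a label $y$ *heavy* if $\sum_{i\in I}Q_{a_iy}^2>D$. Define vectors indexed by the subsets $S\subseteq I$:
$$f_a(y)=\begin{cases}\big(\prod_{i\in S}Q_{a_iy}\big)_S&\text{if }y\text{ is not heavy},\\ \mathbf 1_\emptyset&\text{if }y\text{ is heavy},\end{cases}\qquad v_a(y)=\mathbb E_{t\sim p}\,Q_{yt}f_a(t).$$
Here $\mathbf 1_\emptyset$ is the basis vector of $S=\emptyset$. These vectors satisfy
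$$\|f_a(y)\|^2\le e^D,\qquad\|v_a(y)\|^2\le e^D\sigma_{yy}.\tag{6}$$
Call $y$ *exposed* if $n\|v_a(y)\|^2>r+1$, and let $E_a$ be the set of exposed labels. Put
$$\bar f_a=\mathbb E_yf_a(y)-\mathbf 1_\emptyset,\qquad R_a=\mathbb E_yf_a(y)v_a(y)^\top,\qquad\Gamma_a=\mathbb E_y\big[v_a(y)v_a(y)^\top\mathbf 1_{y\notin E_a}\big].$$
The matrix $R_a$ is symmetric and $\Gamma_a$ is positive semidefinite. The *scores* of the rooted paths on one, two and three vertices are
$$\Lambda_1(a)=n\|\bar f_a\|^2,\qquad\Lambda_2(a)=n^2\|R_a\|^2,\qquad\Lambda_3(a)=n^3\|\Gamma_a\|^2.$$

A labeling $x\in[k]^n$ is *good* if, for every $I\subseteq[n]$ and with $a=x_I$:

- **(G1)** $\sum_{i<j\in I}Q_{x_ix_j}^2\le\kappa r$;
- **(G2)** $\Lambda_\ell(a)\le\delta(r+1)$ for $\ell=1,2,3$;
- **(G3)** $p(E_a)\le1/n$, and $x_j\notin E_a$ for all $j\notin I$.

Suppose (G1) holds for all vertex sets, and let $B$ be the set of vertices outside $I$ with heavy labels. Applying (G1) to $I\cup B$ gives $D|B|\le\kappa(r+|B|)$. Hence
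$$|B|\le r.\tag{7}$$

#### Step 2: Small Scores Imply Indistinguishability

**Proposition 3.2.** *For each $\kappa$ there is $\delta>0$ with the following property. If $n\|Q\|_2^2\le\delta$ and the labeling is good with probability at least $1/2$, then $n=O_\kappa(n^*)$.*

*Proof.* Let $\mathcal G$ be the set of good labelings, and take $K=e^{6\kappa+2}$. We check the hypotheses of Theorem 2.5 for sufficiently small $\delta$. Fix $z_I=(a,a')$ and put $m=n-r$. Primes denote objects built from $a'$.

*The tilted measure.* Let $h(y,y')=\langle f(y),f'(y')\rangle$. If neither label is heavy, then $h=\prod_{i\in I}(1+Q_{a_iy}Q_{a_i'y'})$. Otherwise $h=1$. So $0\le h\le e^D$.

The mean of $h$ is $H=1+\langle\bar f,\bar f'\rangle$. By (G2), $|H-1|\le\delta(r+1)/n$. Thus $H\ge1/2$ and $H^m\le e^{\delta(r+1)}$. Put $\pi=h\mu/H$, so that $\pi\le K\mu$.

Let $z\in\mathcal H$ extend $z_I$, and let $B,B'$ be its two sets of heavy vertices. By (7) and (G1), the sum of $|U|$ over pairs inside $I\cup B\cup B'$ is at most $3\kappa r$. For every other vertex $j$, the factors of $w$ between $j$ and $I$ multiply to $h(z_j)$. Therefore
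$$w(z)\prod_{j\notin I}\mu(z_j)\le e^{3\kappa r+\delta(r+1)}\exp\Big(\sum_{j<l\notin I}U(z_j,z_l)\Big)\prod_{j\notin I}\pi(z_j).\tag{8}$$

*The linear part.* We have $u_\pi(y,y')=\langle v(y),v'(y')\rangle/H$. Put
$$g(y,y')=(m-1)\,u_\pi(y,y')\,\mathbf 1_{y\notin E_a}\mathbf 1_{y'\notin E_{a'}}.$$
Then $n\,\mu g^2\le n^3H^{-2}\langle\Gamma,\Gamma'\rangle\le4\delta(r+1)$, which gives (3). By (G3), $g(z_j)=(m-1)u_\pi(z_j)$ for every $j\notin I$. So (2) becomes
$$\sum_{j<l\notin I}U(z_j,z_l)=X+Y+m\,\pi g-\binom m2\pi u_\pi.\tag{9}$$

*The constant part.* Let $R_\circ=\mathbb E_y[f(y)v(y)^\top\mathbf 1_{y\notin E_a}]$. Then
$$\pi u_\pi=H^{-2}\langle R,R'\rangle,\qquad\pi g=(m-1)H^{-2}\langle R_\circ,R_\circ'\rangle.$$
By (6), Cauchy–Schwarz and (G3),
$$n\|R-R_\circ\|\le n\,e^D\,p(E_a)^{1/2}\|Q\|_2\le e^D\sqrt\delta .$$
Together with (G2), this shows that the last two terms of (9) are $O_\kappa(\delta(r+1))$. Substituting in (8) gives (4). Theorem 2.5 and Lemma 2.1 finish the proof. ∎

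#### Step 3: The Scan

Replacing $n$ by $\lceil n\log n\rceil$, we may assume $n/n^*\to\infty$. It suffices to succeed on $n^{1+3\varepsilon}$ vertices for each $\varepsilon\in(0,1)$.

The scan first runs the test of Lemma 2.3 on all the vertices. This succeeds if $\rho(Q)\ge n^{-1-2\varepsilon}$. So assume from now on that
$$\|Q\|_2^2\le\rho(Q)<n^{-1-2\varepsilon}.\tag{10}$$

Take $\kappa=\lceil4/\varepsilon\rceil$, and take $\delta$ from Proposition 3.2. Fix disjoint vertex sets $V_0,V_1,V_2,V_3$ of size $N=\lceil n^{1+\varepsilon}\rceil$.

Let $s=\lceil30\log n/\log\log n\rceil$. For large $n$,
$$\sum_{|S|>s}f_a(y)_S^2\le\sum_{t>s}D^t/t!\le n^{-20}.$$
So deleting the coordinates with $|S|>s$ changes each score, and each $n\|v_a(y)\|^2$, by $o(1)$. From now on these coordinates are deleted from $f,v,\bar f,R,\Gamma$. The sets $E_a$ are unchanged.

A *guess* consists of:

- a set $I\subseteq V_0$ of size $r\le n$, with labels $a$;
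- a set $B\subseteq V_1\cup V_2$ with $|B|\le r$;
- an extra root $o\in(V_0\cup V_3)\setminus I$, with a label $b$.

For $j\in V_1\cup V_2$, put $\chi(j)=(\chi_S(j))_{|S|\le s}$ if $j\notin B$, and $\chi(j)=\mathbf 1_\emptyset$ if $j\in B$. In the following statistics, $j\in V_1$, $l\in V_2$ and $u\in V_3$. Each weight $c$ is scaled to norm one, and a statistic is skipped if its weight is zero.
$$\begin{aligned}
T_1&=N^{-1/2}\sum_jc^\top\chi(j),&&c\propto\bar f_a,\\
T_1'&=N^{-1/2}\sum_jA_{oj}\,c^\top\chi(j),&&c\propto v_a(b),\\
T_2&=N^{-1}\sum_{j,l}A_{jl}\,\chi(j)^\top c\,\chi(l),&&c\propto R_a,\\
T_3&=N^{-3/2}\sum_{j,u,l}A_{ju}A_{ul}\,\chi(j)^\top c\,\chi(l),&&c\propto\Gamma_a.
\end{aligned}$$
The statistic $T_1'$ counts one-vertex paths rooted in $I\cup\{o\}$.

Order the edges so that those meeting $I$ come first, and the remaining edges meeting $V_1$ come last. The scan rejects if some guess and some statistic $T$ satisfy
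$$T\ge n^{\varepsilon/4}\sqrt{r+1}\qquad\text{and}\qquad\mathcal V(T)\le n^{\varepsilon/4}.\tag{11}$$

No statistic has a constant term. By (1), each satisfies (11) under the null with probability at most $\exp(-(r+1)n^{\varepsilon/4}/2)$. Since $\log k=n^{o(1)}$, there are only $\exp((r+1)n^{o(1)})$ guesses with $|I|=r$. So the type I error vanishes.

#### Step 4: A Large Score Makes the Scan Reject

*Finding the roots.* Order the labels by Lemma 2.2(a) for $Q$, and consider the $4N$ vertices. Given $x_i$, the sum $\sum_{j\ne i:\,x_j\succeq x_i}Q_{x_ix_j}^2$ has mean at most $8n^{-\varepsilon}$ by (10). It therefore exceeds $\kappa$ with probability $O(n^{-4})$. So whp (G1) holds for all subsets of the $4N$ vertices. By (10) and Markov's inequality, whp also
$$\sum_{u\in V_3}\sigma_{x_ux_u}\le1.\tag{12}$$

By Proposition 3.2, a labeling of $n$ vertices is good with probability less than $1/2$. The set $V_0$ contains $\lfloor N/n\rfloor\to\infty$ disjoint blocks of $n$ vertices. So whp some subset $I$ of a block violates (G2) or (G3). Choose $I$ as a function of the labels on $V_0$, and let $a=x_I$.

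If $p(E_a)>1/n$, then whp $V_3$ contains an exposed label. Hence whp either some $\Lambda_\ell(a)\ge\delta(r+1)/2$, or some vertex $o\in(V_0\cup V_3)\setminus I$ has an exposed label $b$.

Let $B$ be the true set of heavy vertices in $V_1\cup V_2$. By (7), whp this is a legal guess. From now on, condition on the labels on $V_0\cup V_3$.

*Moments of one vertex.* For $j\in V_1\cup V_2$,
$$\mathbb E[\chi(j)\mid x_j]=f(x_j),\qquad\mathbb E[\chi(j)\chi(j)^\top\mid x_j]\preceq\beta\,\mathrm{Id},\qquad\beta:=3^se^D=n^{o(1)}.\tag{13}$$
This is clear if $x_j$ is heavy. Otherwise, the signs $(A_{ij})_{i\in I}$ have density $\prod_i(1+Q_{a_ix_j}A_{ij})$ with respect to the uniform measure. The $L^2$ norm of this density is at most $e^{D/2}$. By Cauchy–Schwarz and Bonami's inequality with $q=4$, we get $\mathbb E[(c^\top\chi(j))^2\mid x_j]\le3^se^{D/2}\|c\|^2$ for every vector $c$.

In each case below we show that one statistic satisfies
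$$\mathbb ET=\Omega\big(n^{\varepsilon/2}\sqrt{r+1}\big),\qquad\operatorname{Var}T=O(\beta^2),\qquad\mathbb E\mathcal V(T)=O(\beta^2).\tag{14}$$
Chebyshev's and Markov's inequalities then give (11) whp.

*Case 1) $\Lambda_1$ is large.* The terms of $T_1$ are i.i.d. So $\mathbb ET_1=\sqrt N\|\bar f\|=(N\Lambda_1/n)^{1/2}$ and $\operatorname{Var}T_1\le\beta$. For fixed $j$, group the monomials of $c^\top\chi(j)$ by their last edge. This partitions the coordinates of $c$. Applying (13) to each group gives $\mathbb E\mathcal V(T_1)\le\beta$.

*Case 2) Some $o$ is exposed.* Given $x_j$, the sign $A_{oj}$ is independent of $\chi(j)$. So $\mathbb ET_1'=\sqrt N\|v(b)\|=\Omega((N(r+1)/n)^{1/2})$. By (13), the variance and $\mathbb E\mathcal V(T_1')$ are at most $\beta$.

*Case 3) $\Lambda_2$ is large.* Here $\mathbb ET_2=N\|R\|=(N/n)\Lambda_2^{1/2}$. By (13), each summand has second moment at most $\beta^2$. Thus $\mathbb E\mathcal V(T_2)\le\beta^2$.

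Summands with no common vertex are independent. By (13) and (6), two summands that share exactly one vertex $j$ have covariance at most
$$\mathbb E\big(\chi(j)^\top c\,v(x_j)\big)^2\le\beta e^D\|Q\|_2^2 .$$
Hence $\operatorname{Var}T_2\le\beta^2(1+2N\|Q\|_2^2)=O(\beta^2)$.

*Case 4) $\Lambda_3$ is large.* Let $\alpha_j=(A_{ju})_{u\in V_3}$ and $\xi=N^{-1/2}\sum_{j\in V_1}\alpha_j\otimes\chi(j)$. Define $\xi'$ in the same way from $V_2$. With $M=\mathrm{Id}\otimes c$, we have
$$T_3=N^{-1/2}\xi^\top M\xi',\qquad\|M\|^2=N,\qquad0\preceq M\preceq\mathrm{Id}.$$
The vectors $\xi,\xi'$ are i.i.d. with mean $\bar\xi=\sqrt N(v(x_u))_{u\in V_3}$. By (6) and (12), $\|\bar\xi\|^2\le\beta N$.

Given $x_j=y$, the vectors $\alpha_j$ and $\chi(j)$ are independent. Moreover $\mathbb E[\alpha_j\alpha_j^\top\mid y]\preceq\mathrm{Id}+q_yq_y^\top$, where $q_y=(Q_{x_uy})_u$. By (12), $\mathbb E_yq_yq_y^\top$ has trace at most one. So (13) shows that the covariance of $\xi$ satisfies $\Sigma\preceq2\beta\,\mathrm{Id}$. Consequently
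$$\operatorname{Var}T_3=N^{-1}\big(\operatorname{tr}(M\Sigma M\Sigma)+2\bar\xi^\top M\Sigma M\bar\xi\big)\le8\beta^2,\qquad\mathbb E\mathcal V(T_3)\le\frac\beta N\,\mathbb E\|M\xi'\|^2\le3\beta^2.$$

It remains to bound the mean. Since $c\succeq0$,
$$\mathbb ET_3\ge\sqrt N\sum_{u\in V_3}v(x_u)^\top c\,v(x_u)\,\mathbf 1_{x_u\notin E_a}.$$
As functions of the labels on $V_3$, the summands are i.i.d., lie in $[0,(r+1)/n]$, and have mean $\|\Gamma\|$. Since $r\le n$,
$$\frac{N\|\Gamma\|}{(r+1)/n}=\Omega\Big(\frac N{\sqrt{n(r+1)}}\Big)\to\infty.$$
So, by Chebyshev's inequality, whp the labels on $V_3$ give $\mathbb ET_3\ge\frac12N^{3/2}\|\Gamma\|=\frac12(N/n)^{3/2}\Lambda_3^{1/2}$.

This proves (14) in all cases, and with it Theorem 1.1. ∎

**Remark 3.3 (An Explicit Criterion).** Steps 3 and 4 use $n/n^*\to\infty$ only to know that good labelings have probability less than $1/2$. So, for $\log k=n^{o(1)}$, the proof gives a dichotomy. If (10) holds and good labelings have probability at least $1/2$, then $n^*=\Omega_\varepsilon(n)$. Otherwise $n^*\le n^{1+3\varepsilon}$ for large $n$.

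## 4 Future Directions

**1. Removing the losses.** Theorem 1.2 leaves a factor $\log n$, and Theorem 1.1 leaves $n^\varepsilon$. We do not determine $n^*$ up to constants.

**2. Large latent spaces.** High-dimensional geometric graphs have too many labels to guess, and there cycles are essential. Do rooted paths together with cycles match all tests for every graphon?

**3. Unknown parameters.** The scans use $p$ and $Q$, while the test in Theorem 1.3 does not. How many additional vertices does an unrestricted test need when the model is unknown?

## References

- [ALWZ21] R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. *Ann. of Math.*, 2021.
- [AV14] E. Arias-Castro, N. Verzelen. Community detection in dense random networks. *Ann. Statist.*, 2014.
- [BB25] K. Bangachev, G. Bresler. Graph quasirandomness for hypothesis testing of stochastic block models. arXiv:2504.17202.
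- [BDER16] S. Bubeck, J. Ding, R. Eldan, M. Rácz. Testing for high-dimensional geometry in random graphs. *Random Structures Algorithms*, 2016.
- [BI13] C. Butucea, Yu. Ingster. Detection of a sparse submatrix of a high-dimensional noisy matrix. *Bernoulli*, 2013.
- [BM17] D. Banerjee, Z. Ma. Optimal hypothesis testing for stochastic block models with growing degrees. arXiv:1705.05305.
- [BMNN16] J. Banks, C. Moore, J. Neeman, P. Netrapalli. Information-theoretic thresholds for community detection in sparse networks. *COLT*, 2016.
- [BR13] Q. Berthet, P. Rigollet. Optimal detection of sparse principal components in high dimension. *Ann. Statist.*, 2013.
- [CGW89] F. Chung, R. Graham, R. Wilson. Quasi-random graphs. *Combinatorica*, 1989.
- [EH25] D. Elimelech, W. Huleihel. Detecting arbitrary planted subgraphs in random graphs. arXiv:2503.19069.
- [GLMWZ16] M. Göös, S. Lovett, R. Meka, T. Watson, D. Zuckerman. Rectangles are nonnegative juntas. *SIAM J. Comput.*, 2016.
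- [HL26] D. Huang, S. Li. Detecting random geometric graphs with general kernel. arXiv:2610.12765.
- [JKL21] J. Jin, Z. T. Ke, S. Luo. Optimal adaptivity of signed-polygon statistics for network testing. *Ann. Statist.*, 2021.
- [KLM23] N. Keller, N. Lifshitz, O. Marcus. Sharp hypercontractivity for global functions. arXiv:2307.01356.
- [LR23] S. Liu, M. Rácz. A probabilistic view of latent space graphs and phase transitions. *Bernoulli*, 2023.
- [O'D14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- [Pan03] D. Panchenko. Symmetrization approach to concentration inequalities for empirical processes. *Ann. Probab.*, 2003.
- [YZZ24] X. Yu, I. Zadik, P. Zhang. Counting stars is constant-degree optimal for detecting any planted subgraph. arXiv:2403.17766.

## Appendix A. Library of Examples

**Theorem A.1 (Each Term Is Needed).** *Each of the five terms of $\theta$ exceeds the other four by a polynomial factor in some model that is populated at $n=1/\theta$.*

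*Construction.* Let $\eta\to0$. Entries of $Q$ that are not specified or implied by symmetry are zero. In the last row, the four communities have masses $\eta/2,\eta/2,(1-\eta)/2,(1-\eta)/2$ and signs $+,-,+,-$. Between a small and a large community, $Q$ is $\eta$ times the product of their signs. The table gives orders of magnitude, computed from the definitions, with the largest term boxed.

| Model | $\lvert\bar d\rvert$ | $\lVert d\rVert_2^{4/3}$ | $\lVert d\rVert_\infty^2$ | $\rho(Q)$ | $\rho(\sigma)^{1/2}$ |
|---|---|---|---|---|---|
| $k=1$, $Q=\eta$ | $\boxed{\eta}$ | $\eta^{4/3}$ | $\eta^2$ | $\eta^2$ | $\eta^2$ |
| $k=2$, $p_1=1/2$, $Q=\mathrm{diag}(\eta,-\eta)$ | $0$ | $\boxed{\eta^{4/3}}$ | $\eta^2$ | $\eta^2$ | $\eta^2$ |
| $k=2$, $p_1=\eta^{3/2}$, $Q_{12}=\eta$ | $\eta^{5/2}$ | $\eta^{7/3}$ | $\boxed{\eta^2}$ | $\eta^{7/2}$ | $\eta^{11/4}$ |
| $k=2$, $p_1=\eta^2$, $Q_{11}=\eta$ | $\eta^5$ | $\eta^{16/3}$ | $\eta^6$ | $\boxed{\eta^4}$ | $\eta^5$ |
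| $k=4$, signed | $0$ | $0$ | $0$ | $\eta^3$ | $\boxed{\eta^{5/2}}$ |

In every row, $\min_xp_x/\theta$ is at least a constant times a negative power of $\eta$. ∎

**Theorem A.2 (The Formula Needs Populated Communities).** *There are models with $k=O(n^{0.8})$ and $n\theta\to0$, but $\mathsf{TV}_n\to1$.*

*Construction.* Let $2^t\asymp n^{0.8}$, $\gamma=n^{-0.78}$ and $\eta=n^{-0.12}$. A vertex is *rare* with probability $\gamma$ and *common* otherwise. It also receives a uniform pair $(x,s)\in\mathbb F_2^t\times\{\pm1\}$. Between a rare $(x,s)$ and a common $(y,s')$, put $Q=\eta\,ss'(-1)^{\langle x,y\rangle}$. All other entries are zero.

Then $d=0$ and $n\rho(Q)\le2n\gamma\eta^2\to0$. The entry of $\sigma$ between two labels vanishes unless they have the same type and the same vector. This gives $n^2\rho(\sigma)\le n^2\gamma\eta^42^{-t}=O(n^{-0.06})$. So $n\theta\to0$.

Whp there are about $n^{0.22}$ rare vertices. The sums of their vectors over distinct 4-sets are uniform and pairwise independent. Since $n^{0.88}/2^t\to\infty$, whp some 4-set $S$ sums to zero.

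Given the labels of such a set, $\sum_j\chi_S(j)$ has mean of order $n\eta^4=n^{0.52}$ in absolute value. By Hoeffding's inequality, whp the counts of all 4-sets are within $O(\sqrt{n\log n})$ of their conditional means, under either hypothesis. So a scan with four roots succeeds. ∎
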